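# Estimating Sizes of Social Networks through an Untrusted API

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size estimators based on crawling are meant to check what a social network says about itself, yet they believe every answer its API returns. We study what they can achieve when part of the API lies adaptively. The $n$ genuine users form a graph of constant spectral gap and bounded average degree, and the crawler starts at a random one of them. Their friend lists are fixed in advance and contain at most $g$ attack edges to other accounts. Queries to all other accounts are answered on the fly by an adversary who watches the crawl.

For $g\le cn/\log n$, with $c$ a small constant, we show that estimating $n$ takes $\Theta(\sqrt n+g)$ queries. We then consider auditing a reported size $N$ against $\varepsilon n$ attack edges, for $\varepsilon$ below a small constant. With $q$ queries, where $\sqrt N\log N\lesssim q\le N/\ln^{12}N$, the factor by which the report can be inflated without detection is, up to a constant factor,

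$$\exp\Big(\Theta\big(\varepsilon\log(N/q)+\varepsilon^2\log N\big)\Big).$$

In particular, for fixed $\varepsilon>0$, estimating $n$ requires $n^{1+\Omega(\varepsilon^2)}$ queries, which is more than the number of genuine users.

**Keywords:** Size Estimation, Random Walk, Sybil Attack, Adaptive Adversary, Query Complexity

## 1. INTRODUCTION

The reported number of users affects the value of a social network, so outsiders have reason to measure it themselves. Katzir, Liberty, Somekh and Cosma [KLSC14] showed how to do this through the public API. Their method samples users by random walks and counts collisions. On sparse, rapidly mixing networks it needs $O(\sqrt n)$ samples, and fewer when the degrees are heavy tailed.

However, the party being measured also runs the API. It may be unable to falsify a friendship between two real people, but it can create fake accounts and decide what they say. It need not decide in advance. Having seen which users the crawler has visited, it can manufacture a collision or lead a walk into newly invented territory. We ask how many queries are needed to count the genuine users in this setting.

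Our answers hold for networks of constant spectral gap and bounded average degree, crawled from a random genuine seed. The model is defined in Section 2.

* **Estimation.** With at most $g\le cn/\log n$ attack edges, $O(\sqrt n+g)$ queries give any fixed relative accuracy (Theorem 1). Even a factor of two requires $\Omega(\sqrt n+g)$ queries (Theorem 3). So the first $\sqrt n$ attack edges are harmless, and each further one costs the crawler a constant number of queries.
* **Auditing.** An auditor must accept a truthful report $N$ about an unattacked network, and reject a report inflated by a factor $K$. Suppose there are at most $\varepsilon n$ attack edges, with $\varepsilon$ below a small constant, and $\sqrt N\log N\lesssim q\le N/\ln^{12}N$. The best $K$ achievable with $q$ queries is $((N/q)N^{\varepsilon})^{\Theta(\varepsilon)}$, up to a constant factor (Theorems 2 and 4). For large $q$ our auditor uses exponential computation; we count only queries.
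* **Linear attacks.** For every small fixed $\varepsilon>0$, estimation against $\varepsilon n$ attack edges requires $n^{1+\Omega(\varepsilon^2)}$ queries (Corollary 1).

The main contribution is the lower bound for auditing. We construct an adversary that makes a small network look, to every crawler, like a much larger random one. The small network produces too many collisions, and the adversary cannot suppress them. It therefore hides them among forged collisions, placed according to what the crawler could have inferred so far.

Section 2 gives the model and reviews earlier work. Sections 3 and 4 present the estimator and the auditor. Section 5 proves the lower bounds and Section 6 concludes. Variance calculations are deferred to the Appendix.

## 2. BACKGROUND AND PRIOR WORK

With a trusted API the problem has been studied extensively. Kanade, Mallmann-Trenn and Verdugo [KMV17] and Chierichetti and Haddadan [CH18] proved query lower bounds. Ben-Hamou, Oliveira and Peres [BOP18] improved the dependence on the mixing time by counting intersections of whole trajectories. Katzir, Shikhelman and Yogev [KSY20] gave interactive proofs of network size, in which the prover is untrusted but the verifier's graph queries are answered correctly.

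Bounding the number of attack edges, rather than the number of fake accounts, is standard in Sybil defense [YGKX08, ACE+13]. SybilLimit [YGKX08] tolerates $o(n/\log n)$ attack edges, a range in which a walk usually mixes before it leaves the genuine region. Theorem 4 shows that this threshold is inherent for every constant-factor auditor that makes $N^{1-\Omega(1)}$ queries, whether or not it uses random walks.

When the corrupted graph is *fixed in advance*, a constant fraction of bad edges can be tolerated in several clustering tasks. Peng [Pen20] gave robust clustering oracles. Recent work [STC26] tests membership in a cluster in nearly square-root time, with an arbitrary graph outside the cluster. The lower bound of Chiplunkar et al. [CKK+18] for fixed clusterable graphs is $n^{1/2+\Omega(\varepsilon)}$. Against adaptive answers our lower bound is superlinear.

Chatterjee, Pandurangan and Robinson [CPR22] estimate $\log n$ in the presence of Byzantine nodes, in a distributed model where all nodes take part. Kalemaj, Raskhodnikova and Varma [KRV22] study property testing against an adversary who chooses online which input values to damage. Our adversary must choose its attack edges beforehand.

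**The model.** There is a set $H$ of $n$ genuine accounts. Each $v\in H$ has a list of $d_v\ge1$ IDs, and these lists are symmetric within $H$. An *entry* is a pair consisting of an account and a position in its list. There are $m=\sum_{v\in H}d_v$ genuine entries. Those that name an ID outside $H$ are the *attack edges*, and there are at most $g$ of them. A network with no attack edges is *clean*.

After these lists are fixed, the crawler receives a seed $s\in H$, drawn with probability $d_s/m$. It may query any ID it has seen. A genuine account returns its list. Every other query is answered by the adversary, who knows the network and all previous queries and may invent any number of accounts. The adversary does not know the crawler's future coins.

A step of a *walk* picks a uniform entry of the current list and follows it with probability $1/2$. The *ideal walk* uses the same coins, but stays put whenever it picks an attack edge. It is a lazy reversible chain on $H$ with stationary distribution $\pi(v)=d_v/m$. We assume that its spectral gap is at least $\gamma$ and that $m\le dn$.

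The parameters $\gamma$ and $d$ are known constants, on which other constants $c,C$ may depend. All theorems are for sufficiently large $n$ or $N$. The lower bounds assume $d\ge4$ and $\gamma\le\gamma_0$, where $\gamma_0$ is an absolute constant.

Let $\xi_t$ be the entry picked after $t$ steps. We call it the *outcome* of a walk of length $t$. We use two standard spectral estimates. For an ideal walk started from a distribution $\mu$, and a set $A$ of genuine entries,

$$\Big|\Pr[\xi_t\in A]-\frac{|A|}{m}\Big|\le(1-\gamma)^t\Big(|A|\sum_v\frac{\mu(v)^2}{d_v}\Big)^{1/2}.\tag{1}$$

For a stationary ideal walk and $t\ge1$,

$$\Pr[\xi_0\in A,\ \xi_t\in A]\le\Big(\frac{|A|}m\Big)^2+(1-\gamma)^{t-1}\frac{|A|}m.\tag{2}$$

## 3. CAPPED RECAPTURE COUNTING

Call a walk *tainted* if its ideal walk picks an attack edge. An untainted walk coincides with its ideal walk, whatever the adversary does. The seed is stationary, so a walk that picks $t$ entries is tainted with probability at most $tg/m$.

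One tainted sample can ruin the collision estimator of [KLSC14], simply by reporting a huge degree. We count intersections of trajectories, as in [BOP18], and cap the contribution of each walk.

The estimator uses constants $B,\kappa,x_0$. It runs rounds with budgets $Q=B(g+1)2^i$, for $i=0,1,\dots$. In a round, let $T=\lceil(5/\gamma)\ln Q\rceil$ and $k=\lceil Q/T\rceil$, so that $Q\le kT\le2Q$. The *window* of a walk from the seed is $\xi_T,\dots,\xi_{2T-1}$.

1. Run $k$ walks, and let $A$ be the set of entries in their windows.
2. Run $k$ more walks. Let $Z_j$ count the positions in the $j$th window whose entry lies in $A$, and put $Y=\sum_j\min(Z_j,\kappa)$.
3. If $Y\ge1000x_0$, stop and set $\hat m=kT|A|/Y$.

After stopping, run a constant number of further walks of length $T$. Output $\hat n$, defined as $\hat m$ times the average reciprocal degree of their endpoints.

To see why this works, note that genuine recaptures contribute about $Q^2/m$ to $Y$, while tainted walks contribute $O(Qg/m)$. The first term dominates once $Q$ is a large multiple of $g$.

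**THEOREM 1.** *For every $\alpha\in(0,1/2)$ there is $c>0$ such that the following holds. Given a bound $g\le cn/\ln n$ on the number of attack edges, with probability at least $0.9$ the estimator stops after $O(\sqrt n+g)$ queries and outputs $\hat n=(1\pm\alpha)n$.*

PROOF. Put $x=Q^2/m$. The expected number of tainted walks in either batch is at most $2Tkg/m\le4x/B$. We will take $B\ge4\kappa$.

First consider rounds with $x\le x_0$. By (1),

$$\mathbb E[Y]\le(kT)^2(1/m+Q^{-5})+4\kappa x/B\le5x+4Q^{-3}.$$

These bounds sum to at most $8x_0$. So the estimator stops in such a round with probability less than $0.01$.

Let $\ell=1+\lceil\log_4(16000/(\beta\gamma))\rceil$, where $\beta$ is a constant small enough that $4\beta\ell\le0.01$. Consider the first $\ell$ rounds with $x>x_0$. In these rounds $Q=O(\sqrt m+g)$, and $kT^2\le m$ if $c$ is small. By (1), up to total variation $o(1)$, we may treat the ideal windows as independent and stationary.

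By Lemma A.1(a), with probability $1-\beta$ the first batch of ideal windows contains at least $\beta\gamma kT/4$ distinct entries. With probability $1-\beta$, at most a fraction $2Tg/(\beta m)$ of that batch is tainted. For small $c$, the set $A'$ of genuine entries in $A$ then satisfies

$$|A'|\ge\beta\gamma kT/8,\qquad |A'|\ge(1-\alpha/10)|A|.$$

Let $\bar Y=kT|A'|/m\ge\beta\gamma x/8$. Apply Lemma A.1(b) to the second batch, and Markov's inequality to its tainted walks. With probability $1-2\beta$,

$$|Y-\bar Y|\le\frac{4\bar Y}{\gamma\kappa}+\sqrt{\frac{4\bar Y}{\beta\gamma}}+\frac{4\kappa x}{\beta B}.$$

Choose $\kappa$ and $x_0$ large, then $B$ large, and finally $c$ small. The right side is then at most $\alpha\bar Y/10$, so stopping in this round gives $\hat m=(1\pm\alpha/4)m$. In the last of these $\ell$ rounds we have $Y\ge\beta\gamma x/16\ge1000x_0$, so the estimator stops by then.

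Finally, $\mathbb E_\pi[1/d_v]=n/m\ge1/d$. With probability $0.98$, a sufficiently large constant number of further walks are all untainted and estimate this mean within a factor $1\pm\alpha/4$. The budgets grow geometrically, so the total cost is $O(\sqrt m+g)=O(\sqrt n+g)$. □

## 4. AUDITING BY NON-UNIQUE ELEMENT COUNTING

An *auditor with slack* $K\ge1$ is given $N$ and $\varepsilon$. It must have both of the following properties, each with probability at least $2/3$.

* It accepts every clean network with $N\le n\le2N$.
* It rejects every network with $n\le N/K$ and at most $\varepsilon n$ attack edges, whatever the adversary does.

As in [KLSC14], the *non-unique count* of a sequence is its length minus its number of distinct elements. Adding elements never decreases this count, so forged samples cannot erase the evidence supplied by genuine ones.

Only an $N^{-O(\varepsilon)}$ fraction of long walks is guaranteed to stay genuine. With more queries we can lose less. We use long walks only to obtain many starting points. We then search for a subset of these points from which *short* walks collide too often.

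**THEOREM 2.** *There are constants $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and $C\sqrt N\ln N\le q\le N/\ln^{12}N$, some auditor makes at most $q$ queries and has slack at most $C\big((N/q)N^\varepsilon\big)^{C\varepsilon}$.*

PROOF. Set

$$T=\lceil(5/\gamma)\ln(2dN)\rceil,\quad W=2^{1+200\varepsilon T},\quad L=WN/q,\quad t=\lceil(9/\gamma)\ln L\rceil,\quad \vartheta=2^{-1-400\varepsilon t}.$$

For small $\varepsilon_0$ we have $W\le N^{0.1}$ and $\vartheta\ge1/L$.

*Survival.* A walk *survives* if it never follows an attack edge. This event depends only on its starting point, its coins and the genuine lists. If the ideal walk picks an attack edge in $V$ steps, then conditionally on the ideal trajectory the walk survives with probability $2^{-V}$. In stationarity, each step contributes at most $\varepsilon$ to $\mathbb E[V]$.

Call a vertex *good* if an ideal $t$-step walk from it has $V\le400\varepsilon t$ with probability at least $1/2$. A $t$-step walk from a good vertex survives with probability at least $\vartheta$. By Markov's inequality, the other vertices have stationary mass at most $1/200$.

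A stationary ideal $T$-step walk therefore has $V\le200\varepsilon T$ and a good endpoint with probability at least $0.99$. Hence, with probability $0.98$ over the seed, a $T$-step walk survives and ends at a good vertex with probability at least $1/W$. In the attacked case, fix such a seed.

*Case 1: $L>N^{0.01}$.* Run $\lceil\sqrt N\rceil$ walks of length $T$. Reject if their outcomes have non-unique count at least $100$.

On a clean network the expected count is at most $2$, by (1). Under attack, with probability $1-o(1)$ at least $\sqrt N/(2W)$ walks survive. Their outcomes are independent samples from one distribution on $m\le dN/K$ entries. By Lemma A.2, we reject with probability at least $0.9$ if $K\ge CW^2$. Since $L>N^{0.01}$, we have $W^2\le CL^{C\varepsilon}$.

*Case 2: $L\le N^{0.01}$.* Run $k=\lceil N/L^{10}\rceil$ walks of length $T$, with endpoints $v_1,\dots,v_k$. Then run $M=\lceil N/L^2\rceil$ walks of length $t$, each from $v_i$ for a fresh uniform index $i$. This uses at most $q$ queries. Put

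$$\sigma=\lfloor k/(2W)\rfloor,\qquad u=\lfloor M\sigma/(2k)\rfloor.$$

Then $\sigma\ge N/(3L^{11})$ and $N/(5L^3)\le u\le N/L^2$. Reject if there is a set $S$ of $\sigma$ indices such that the first $u$ walks launched from $S$ exist and have non-unique count at least $12u^2/N$.

Suppose the network is clean. With probability $1-o(1)$, no entry is the outcome of more than $\ln N$ of the long walks. For every $S$, the distribution $\mu$ of a start drawn from $S$ then satisfies $\sum_v\mu(v)^2/d_v\le(\ln N)/\sigma$. By (1), each new walk from $S$ repeats an earlier outcome from $S$ with conditional probability at most

$$\frac uN+L^{-9}\sqrt{\frac{u\ln N}{\sigma}}\le\frac{2u}{N}.$$

By the Chernoff bound, $S$ causes rejection with probability at most $2^{-12u^2/N}\le4^{-k}$. There are at most $2^k$ sets, so we accept with probability $1-o(1)$.

Now suppose $n\le N/K$. With probability $1-o(1)$, at least $\sigma$ long walks survive and end at good vertices. Let $S$ consist of $\sigma$ of them. With probability $1-o(1)$, at least $u$ short walks start from $S$, and at least $\vartheta u/2$ of the first $u$ survive. By Lemma A.2, with probability $1-o(1)$ their non-unique count is at least

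$$c\min\Big(\vartheta u,\ \frac{\vartheta^2u^2K}{dN}\Big).$$

Since $u/N\le L^{-2}$ and $\vartheta\ge1/L$, this exceeds $12u^2/N$ when $K\ge C/\vartheta^2$.

In both cases, slack $CL^{C\varepsilon}$ suffices. Since $L\le C(N/q)N^{C\varepsilon}$, the theorem follows. □

## 5. LOWER BOUNDS

### 5.1 The hard networks

For even $a$, the random network $G_a$ has $a$ *centers*. Each center has four *ports*, one of each of four colors. Within each color, the ports are paired by an independent uniform perfect matching. A center lists its ports, and a port lists its center and its partner. Thus $G_a$ has $5a$ accounts and maximum degree four. With probability $1-o(1)$, the induced multigraph on the centers has edge expansion at least an absolute constant $\phi$ [Fri08].

Let $\varepsilon$ be small, with $\varepsilon a$ an even integer. To obtain $G_{a,\varepsilon}$, *mark* $\varepsilon a/2$ uniformly random pairs of each color and give the marked ports to the adversary.

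The remaining accounts contain a large expander, by a standard pruning argument (compare [SW19]). Call a set $S$ of centers *weak* if $|S|\le2a/3$ and at most $\phi|S|/4$ unmarked pairs leave it. At least $\phi|S|/2$ pairs leave it in total, so every weak set has size $O(\varepsilon a)$. Remove a largest weak set. The rest has edge expansion at least $\phi/4$, since otherwise there would be a larger weak set.

Let $H$ consist of the remaining centers and the unmarked pairs between them. Then $4a\le|H|\le5a$, there are $O(\varepsilon a)$ attack edges, and the spectral gap is at least an absolute constant $\gamma_0$. Unmarked accounts outside $H$ will answer truthfully. At a cost of $O(\varepsilon)$ in total variation, we may draw the seed by degree from all of $G_a$, independently of the matchings and marks.

All accounts, including invented ones, receive distinct random IDs from a common large set. The IDs then carry no information except equality. Whenever the crawler sees a port, we also show it the port's color, its center and that center's other ports. Each query now amounts to at most one *step*, which resolves a port $e$ of a seen center by revealing its partner.

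The *candidates* for $e$ are the other unresolved ports of its color at seen centers. A step yields either a *collision* with a candidate or a *new center*. We regard a new center as a child of the center of $e$. The seen centers thus form a tree, rooted at the seed's center.

In a clean $G_b$, if $i$ pairs of the relevant color have been revealed, each candidate is the partner with probability

$$\rho=\frac1{b-2i-1}.\tag{3}$$

This way of revealing random matchings goes back to Goldreich and Ron [GR02]. Our adversary must reproduce (3) although the true number of centers is $a$.

### 5.2 What the adversary can simulate

A *script* is a randomized rule for answering steps. Given its history and the port $e$, it produces a collision with each candidate $f$ with some probability $p(e,f)$. Otherwise it produces a new center and assigns it a *tag*. The script may keep private notes, and it may halt.

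One tag value is called *open*. A center is *exposed* if every center on its path from the root, other than the root, has the open tag.

**LEMMA 1.** *Let $c_0$ be a sufficiently small absolute constant and let $\varepsilon\le c_0$. Suppose that, until it halts, a script satisfies the following conditions.*

*(i) $p(e,f)\ge2/a$ whenever the centers of $e$ and $f$ are both exposed.*

*(ii) In each step, $\sum_fp(e,f)\le c_0\varepsilon$, and a non-open tag is produced with probability at most $\varepsilon/16$.*

*(iii) At most $c_0\varepsilon a$ centers are exposed, and the sum of $\max_fp(e,f)$ over all steps is at most $c_0\varepsilon$.*

*Then there is an adversary for $G_{a,\varepsilon}$ whose run against any crawler can be coupled to agree with the script until it halts, except with probability $16c_0$.*

PROOF. Call a center *real* if it belongs to $G_{a,\varepsilon}$, and *fake* if the adversary invented it. A port is *free* if it is marked or belongs to a fake center. The adversary can declare any two unresolved free ports to be partners without contradicting any genuine list.

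The adversary keeps a log. It contains the script's history, the identities of the real centers seen, and whether each resolved port was free. We maintain the following invariant.

> Given the log, the colors are independent. In each color, the set $F$ of marked ports among the unresolved ports of $G_a$ has known size and has probability proportional to $\prod_{f\in F}w_f$, for known weights $w_f\in[1/2,1]$. The unresolved unmarked ports are uniformly matched.

Initially all weights equal one. The construction will make every seen real center exposed. So by (iii), at least $\varepsilon a/2$ marked ports and at least $a/2+1$ unmarked ports of each color remain unresolved. Under the invariant, the probabilities that two given ports are marked differ by a factor of at most two. Hence every unresolved port is free with probability at least $\varepsilon/4$.

Consider a step resolving $e$, and condition all probabilities on the log. Let $\varphi\ge\varepsilon/4$ be the probability that $e$ is free, and let $p^*=\max_fp(e,f)$.

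If $e$ is not free, the true partner is returned. If its center is new, it receives the open tag. This branch causes a collision with $f$ with probability at most $2/a$, and only when both centers are real. By (i), the amount $y_f$ by which this probability falls short of $p(e,f)$ is nonnegative.

If $e$ is free, the adversary scans the candidates in a fixed order. On reaching a free candidate $f$, it chooses $f$ with probability $z_f$ and ends the scan. It sets $z_f$ so that the overall probability of choosing $f$ is $y_f$. Since $\sum_fy_f\le\varphi/2$, the scan reaches $f$ with probability at least $\varphi/2$. Given this, $f$ is free with probability at least $\varepsilon/4$, provided the invariant holds during the scan. Therefore

$$z_f\le\frac{8p^*}{\varepsilon\varphi}.\tag{4}$$

If no candidate is chosen, the adversary invents a center. This happens with probability at least $\varphi/2\ge\varepsilon/8$. By (ii), the adversary can draw its tag so that every non-open tag has exactly the prescribed overall probability. The open tag receives the rest. The step thus has the script's distribution, and the adversary updates the script's private notes accordingly.

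It remains to maintain the invariant. Learning whether $e$ is free, or learning its partner, only removes ports from the unresolved set. Passing over a real candidate $f$ multiplies $w_f$ by $1-z_f$.

Let $\Xi$ be the sum of $8p^*/(\varepsilon\varphi)$ over the steps in which $e$ is free. The adversary gives up before a scan if including that step makes $\Xi>1/2$. Until then, (4) shows that every $z_f\le1/2$ and every $w_f\ge1-\Xi\ge1/2$. A step is included in $\Xi$ with conditional probability $\varphi$, so (iii) gives $\mathbb E[\Xi]\le8c_0$. The adversary therefore gives up with probability at most $16c_0$. In that event we complete the coupled script run using its prescribed probabilities. □

### 5.3 Making a network look smaller

**THEOREM 3.** *There is $c>0$ such that the following holds for all $g\le cn$. No algorithm making at most $c(\sqrt n+g)$ queries estimates the number of genuine users within a factor of two, with probability $2/3$, on all networks with at most $g$ attack edges and between $n/10$ and $n$ genuine users.*

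PROOF. Let $a$ be the largest even integer not exceeding $n/5$, and choose an even $b\in[a/9,a/8]$. The sizes of $G_{a,\varepsilon}$ and $G_b$ differ by a factor greater than four, as do those of $G_a$ and $G_b$.

If $g\le\sqrt n$, compare the clean networks $G_a$ and $G_b$. They look identical until a collision occurs, which has probability $O(q^2/n)$ in $q$ steps.

If $g>\sqrt n$, choose $\varepsilon=\Theta(g/n)$ so that $G_{a,\varepsilon}$ has at most $g$ attack edges. Use the script that follows (3) and makes every tag open. Its collision probabilities lie in $[8/a,18/a]$, so Lemma 1 applies for $q+1\le c_0\varepsilon a/18$ steps. The crawler's views of $G_{a,\varepsilon}$ and $G_b$ are then at total variation distance at most $16c_0+O(\varepsilon)+o(1)<1/3$. □

### 5.4 Making a network look larger

Inflation is harder. Condition (i) demands collisions between exposed centers at rate $2/a$, while the crawler must see the smaller rate (3). We use random tags to make any particular pair unlikely to be exposed, and supply the missing probability with forged collisions. This is a form of sequential domination, as in [LSS97].

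The difficulty is that a collision is itself evidence of exposure, and the crawler may concentrate its queries near past collisions. We therefore give each tag several independent layers. Pairs about which one layer has leaked information are handled by the next layer. The number of such pairs decreases doubly exponentially from layer to layer.

**LEMMA 2.** *Let $b$ be large, $\sqrt b\le q\le b/\ln^{11}b$ and $1/\ln b\le\varepsilon\le c_0$. Put*

$$L=(b/q)\,b^{\varepsilon/200},\qquad K=L^{\varepsilon/1200}/6.$$

*If $b/K\le a\le b$, some script for $q$ steps satisfies Lemma 1 and has the following property. Against any crawler, with probability $1-o(1)$ it does not halt and agrees with a coupled run on the clean network $G_b$.*

PROOF. **Parameters.** Let $\lambda_0=L^{0.95}$, $\lambda_j=\lambda_{j-1}^{3/2}$ and $h_j=a/\lambda_j$. Then

$$\ln^{10.4}b\le\lambda_0\le a^{1/2},\qquad h_0\ge bL^{-0.96}.$$

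Let $r\ge1$ be the first index with $\lambda_r\ge a^{0.6}$. Thus $a^{0.1}\le h_r\le a^{0.4}$.

A tag consists of independent bits in layers $0,\dots,r$. Layer $0$ is closed with probability $\delta_0=\varepsilon/32$, and layer $j\ge1$ is closed with probability $\delta_j=(\varepsilon/64)(2/3)^j$. The tag is open if all its layers are open. The closing probabilities sum to at most $\varepsilon/16$.

For $j\ge1$, put $J_j=\lfloor\frac18\log_4\lambda_{j-1}\rfloor$. Then $\delta_jJ_j\ge(\varepsilon/1200)\ln L-1$, and so

$$(1-\delta_j)^{J_j}\le\frac1{2K}\le\frac a{2b}.\tag{5}$$

**The script.** A center is *alive* if its root path is open in layer $0$. For each $j\ge1$, the script maintains a rooted subtree $\mathcal T_j$ known to be open in layer $j$. Initially it contains only the root.

An alive center is *near in layer $j$* if fewer than $J_j$ centers of its root path lie outside $\mathcal T_j$. By convention, all alive centers are near in layer $0$. A center that is near in some layer remains so.

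For ports $e,f$ at alive centers, the *type* of the pair is the first $j\in\{1,\dots,r\}$ in which at least one of the two centers is not near. If there is no such $j$, the type is $r+1$. For a pair of type $j\le r$, let $A_{ef}$ be the event that both root paths are open in layer $j$.

The script keeps a *record*. It contains the crawler's view, all layer-0 bits, and the kind of each collision, as defined next. The record determines the trees $\mathcal T_j$ and all types. When resolving $e$, the script treats each candidate $f$ as follows, with $\rho\in[1/b,2/b]$ given by (3).

* If either center is not alive, an *ordinary* collision has probability $\rho$.
* If the type is $j\le r$, a *special* collision has probability $(2/a)\mathbf 1[A_{ef}]$, and an ordinary collision has probability
$$\rho-(2/a)\Pr[A_{ef}\mid\text{record}].\tag{6}$$
After a special collision, both root paths are added to $\mathcal T_j$.
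* If the type is $r+1$, an ordinary collision has probability $\rho$. A special collision has probability $2/a$ and halts the script.

If no collision occurs, a new center receives an independent tag. The script also halts if, for some $j\le r$, more than $h_j$ centers are near in layer $j$. Finally, it halts if an alive center has depth at least $\Lambda=\lceil64\varepsilon^{-1}\ln b\rceil$.

**The script is well defined.** Inductively, consider the distribution of the bits in layers $1,\dots,r$ given the record. Each past step contributes a factor to their likelihood.

* A special collision contributes the indicator that certain bits are open.
* An ordinary collision contributes a constant.
* A new center contributes $1-\sum_fp(e,f)$, which can only decrease when a bit is changed to open.

The crawler's choices depend only on its view and its own coins, so they contribute no further factor. The distribution is therefore the product measure, conditioned on the trees $\mathcal T_j$ being open, and reweighted by a decreasing function.

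Harris's inequality [Har60] states that increasing and decreasing functions are negatively correlated under a product measure. The event $A_{ef}$ is increasing and requires at least $J_j$ further open bits. By (5),

$$\Pr[A_{ef}\mid\text{record}]\le(1-\delta_j)^{J_j}\le a/(2b).$$

Hence (6) is nonnegative.

**The conditions of Lemma 1 hold.** If both centers are exposed, a special collision has probability $2/a$, which gives (i). Every $p(e,f)$ is at most $2/b$, plus $2/a$ if both centers are alive. At most $h_0$ centers are alive, and at most $4h_0$ steps resolve their ports. The sums in (ii) and (iii) are thus $O(q/b+h_0/a)=o(\varepsilon)$. Exposed centers are alive, so there are $o(\varepsilon a)$ of them.

**The view is that of $G_b$.** Given the record, and setting aside special collisions of type $r+1$, each candidate is hit with probability exactly $\rho$. New layer-0 bits are independent. Until the script halts, we can therefore couple its view and layer-0 bits with a clean run on $G_b$ decorated by independent bits.

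**The script rarely halts.** In the decorated clean run, the tree is independent of the bits. At most $b^{1/4}$ centers have depth less than $\lfloor\frac14\log_4b\rfloor$. Every other center is alive with probability at most $2b^{-\varepsilon/200}$. The expected number of alive centers is therefore at most $4b/L=o(h_0)$. An alive center of depth at least $\Lambda$ occurs with probability at most $(q+1)b^{-2}$. So halting because of layer $0$ or because of depth has probability $o(1)$.

For a pair of type $j\ge1$, both centers are near in layer $j-1$. Before halting, at most $4h_{j-1}$ steps resolve a port of such a center, and each has at most $h_{j-1}$ such candidates. The expected number of special collisions of type $j$ is thus at most

$$8h_{j-1}^2/a=8a\lambda_{j-1}^{-2}.$$

For $j=r+1$ this is at most $8a^{-0.2}=o(1)$.

For $j\le r$, Markov's inequality bounds the number by $8a\lambda_{j-1}^{-15/8}$, except with probability $\lambda_{j-1}^{-1/8}$. These exceptional probabilities sum to $o(1)$. Each special collision adds at most $2\Lambda$ centers to $\mathcal T_j$. So the number of centers near in layer $j$ is at most

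$$4^{J_j}|\mathcal T_j|\le\lambda_{j-1}^{1/8}+16\Lambda a\lambda_{j-1}^{-7/4}.$$

The first term is at most $a^{0.075}\le h_j/2$. The second is at most $h_j/2$, because $\Lambda=O(\ln^2b)$ and $\lambda_{j-1}^{1/4}\ge\ln^{2.6}b$. Hence no layer causes the script to halt, except with probability $o(1)$. □

**THEOREM 4.** *There are constants $\varepsilon_0,c>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\sqrt N\le q\le N/\ln^{12}N$, every auditor making at most $q$ queries has slack at least $c\big((N/q)N^\varepsilon\big)^{c\varepsilon}$.*

PROOF. Let $b$ be the least even integer with $5b\ge N$. We use a marking fraction $\varepsilon'=\Theta(\varepsilon)$, small enough that $G_{a,\varepsilon'}$ has at most $\varepsilon|H|$ attack edges. Let $K$ be the value in Lemma 2 for this fraction.

If $K<8$, the claim is trivial for small $c$. Otherwise $\varepsilon'\ge1/\ln b$. Choose an even $a\in[b/K,2b/K]$, rounding so that $\varepsilon'a$ is even. By Lemmas 1 and 2, the views of the clean $G_b$ and the attacked $G_{a,\varepsilon'}$ are at total variation distance at most $16c_0+O(\varepsilon)+o(1)<1/3$.

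The first network must be accepted, and the second has at most $3N/K$ genuine users. So the slack exceeds $K/3$, which is at least the claimed bound. □

### 5.5 Consequences

Theorems 2 and 4 give two thresholds. With $N^{1-\delta}$ queries, for fixed $0<\delta<1/2$, constant slack is possible exactly when $\varepsilon=O(1/\log N)$. With $N/\ln^{12}N$ queries, it is possible exactly when $\varepsilon=O(1/\sqrt{\log N})$. For constant $\varepsilon$, even the larger budget leaves room for polynomial inflation.

**COROLLARY 1.** *There is $c>0$ such that the following holds for every fixed $0<\varepsilon\le\varepsilon_0$. No algorithm can, on all sufficiently large networks with at most $\varepsilon n$ attack edges, stop within $n^{1+c\varepsilon^2}$ queries and estimate $n$ within a factor of two with probability $2/3$.*

PROOF. Take $q=\lfloor N/\ln^{12}N\rfloor$. The attacked networks in the proof of Theorem 4 have $n\le N^{1-c'\varepsilon^2}$ for an absolute constant $c'>0$, and $n$ tends to infinity with $N$. For $c<c'/2$ and large $N$, we have $n^{1+c\varepsilon^2}\le q$.

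Run the algorithm for $q$ queries, and reject if it has stopped with an estimate below $N/2$. This accepts the clean networks and rejects the attacked ones, each with probability $2/3$. That contradicts the total variation bound in the proof of Theorem 4. □

## 6. CONCLUSIONS

For sparse expanders with at most $cn/\log n$ attack edges, an adaptive adversary raises the cost of size estimation from $\Theta(\sqrt n)$ to $\Theta(\sqrt n+g)$. For auditing, we determined the tradeoff between queries, attack edges and inflation up to constants, for budgets from about $\sqrt N\log N$ to $N/\ln^{12}N$. The lower-bound adversaries never give inconsistent answers, so cross-checking friend lists does not help.

Three questions remain. We have no matching upper bound for estimation when $g$ exceeds $cn/\log n$. The auditor in Case 2 of Theorem 2 searches over exponentially many sets, and a polynomial-time version would be useful. We have also not optimized the dependence on the spectral gap or the average degree.

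## APPENDIX

### A. CONCENTRATION OF THE COUNTS

**LEMMA A.1.** *Consider $k$ independent stationary ideal windows of length $T$, where $kT^2\le m$, and let $0<\beta<1$.*

*(a) With probability at least $1-\beta$, they contain at least $\beta\gamma kT/4$ distinct entries.*

*(b) Fix a set $A$ of at most $kT$ genuine entries. Let $Z_j$ count the visits of window $j$ to $A$, and let $\bar Y=kT|A|/m$. With probability at least $1-\beta$,*

$$\Big|\sum_j\min(Z_j,\kappa)-\bar Y\Big|\le\frac{4\bar Y}{\gamma\kappa}+\sqrt{\frac{4\bar Y}{\beta\gamma}}.$$

PROOF. For (a), count the ordered pairs of positions that hold the same entry, including each position paired with itself. Summing (2) over singleton sets, the expected number is at most

$$kT(1+2/\gamma+kT/m)\le4kT/\gamma.$$

By Cauchy–Schwarz, the number of distinct entries is at least $(kT)^2$ divided by the number of such pairs. Markov's inequality gives (a).

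For (b), put $z=\mathbb E[Z_j]=T|A|/m\le1$. By (2),

$$\mathbb E[Z_j^2]\le z(1+2/\gamma+z)\le4z/\gamma.$$

Capping lowers the mean of $Z_j$ by at most $\mathbb E[Z_j^2]/\kappa$. The capped sum has variance at most $4\bar Y/\gamma$. Chebyshev's inequality gives (b). □

**LEMMA A.2.** *Let $\nu$ be the non-unique count of $u\ge2$ independent samples from any distribution on $m$ points. Then $\mathbb E[\nu]\ge c\min(u,u^2/m)$ for an absolute constant $c>0$, and $\Pr[\nu<\mathbb E[\nu]/2]\le8/\mathbb E[\nu]$.*

PROOF. The function $p\mapsto1-(1-p)^u$ is concave, so the uniform distribution maximizes the expected number of distinct samples. Hence

$$\mathbb E[\nu]\ge\sum_{i=0}^{u-1}\big(1-(1-1/m)^i\big)\ge\frac12\sum_{i=0}^{u-1}\min(1,i/m),$$

which gives the first claim.

Resampling one element lowers $\nu$ by at most one, and only if that element shares its value with another. At most $2\nu$ elements do so. The Efron–Stein inequality gives $\mathrm{Var}(\nu)\le2\mathbb E[\nu]$, and Chebyshev's inequality completes the proof. □
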